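# On the optimality of universal quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared randomness can reduce the distortion of a codec whose reconstructions have to resemble the data. However, the best way to use it on a single data point has only been known for a few highly symmetric sources. In this paper we determine it for all scalar sources. Every fixed-rate stochastic codec can be replaced by universal quantization between two monotone transforms. The replacement has the same rate, the same output distribution, and no larger error under any convex distortion. For squared error, the one-shot rate-distortion-perception trade-off is given exactly by the formula of Blau and Michaeli with maximal leakage in place of mutual information. We also show that, at perfect perceptual quality and in any dimension, stochastic encoders beat deterministic encoders at every positive rate if the support of the source is connected and not a single point. For the Cantor distribution they gain nothing at any integer rate.

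## 1 Introduction

A simple way to randomize a codec is to transform the input, add uniform noise, and round. The decoder subtracts the same noise and applies a second transform. The step between the two transforms is known as *universal quantization* (Ziv, 1985). It selects a quantizer from a one-parameter family, whereas a general stochastic codec may mix arbitrary quantizers in arbitrary proportions. In this paper we ask what is lost by this restriction.

More precisely, let $X\sim\mu$ take values in $\mathbb R^n$ and let $N\ge2$. A *codec with $N$ messages*, or of rate $\log_2N$, is a pair of measurable functions producing

$$K=f(X,W,U_1)\in\{0,\dots,N-1\},\qquad Y=g(K,W,U_2)\in\mathbb R^n. \tag{1}$$

Here $X,W,U_1,U_2$ are independent. The seed $W$ is shared, while $U_1$ and $U_2$ are private. The encoder is *deterministic* if $K$ depends on $X$ only.

Theis & Agustsson (2021) asked when stochastic encoders outperform deterministic ones. They showed that universal quantization does so for the uniform distribution on a circle if $Y$ is required to have the distribution of $X$. For long i.i.d. blocks the value of shared randomness is now understood (Saldi et al., 2015b; Wagner, 2022). Less is known for a single data point. Dithered and staggered quantizers are optimal for the uniform circle (Zhou & Tian, 2024; Hussein et al., 2026; Zou et al., 2026), and Zou et al. also solve some cases on spheres. These proofs rely on rotational symmetry. The general variable-rate bounds of Theis & Wagner (2021) leave a gap logarithmic in the rate.

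For general scalar sources, Li et al. (2010), Akyol & Rose (2013) and Zhou & Tian (2024) design dithered or staggered codecs without a matching converse. Saldi et al. (2015a) prove that optimal codecs with a prescribed output distribution exist and, for sources with densities, can be taken to have convex cells. They expected that dithered quantizers and other structured classes "likely do not provide optimal performance in this problem".

Here we show that on the real line they always do (Theorem 1), and that a corresponding statement holds for a finite seed (Theorem 2). We then derive an exact one-shot coding theorem (Theorem 3) and characterize the optimal transform (Theorem 4). Finally, we return to the question of Theis & Agustsson in arbitrary dimension (Theorems 5 and 6).

## 2 Perceptual constraints

Given a distortion $d$ and any set $\mathcal P$ of distributions, the problem is to

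$$\text{minimize}\quad \mathbb E[d(X,Y)]\quad\text{over codecs with $N$ messages}\quad\text{s.t.}\quad P_Y\in\mathcal P. \tag{2}$$

A divergence ball around $\mu$ gives the perception constraint of Blau & Michaeli (2019). The choice $\mathcal P=\{\mu\}$ is *perfect perceptual quality*.

We write $D^*$ for the value of (2) when $\mathcal P=\{\mu\}$ and $d(x,y)=\|x-y\|^2$. Let $D_0$ be the smallest mean squared error of an ordinary $N$-point quantizer. Without a shared seed, the smallest error at perfect perceptual quality is $2D_0$. It is attained by an optimal quantizer followed by resampling within the cell (Theis & Agustsson, 2021, Theorem 2; Yan et al., 2021). Stochastic encoders therefore have an advantage exactly when $D^*<2D_0$.

## 3 Scalar distributions

In this section $n=1$ and $F$ is the distribution function of $X$. For a distribution $\nu$, we write $F_\nu$ and $Q_\nu$ for its distribution and quantile functions. We also use $[t]_0^1=\min(1,\max(0,t))$ and $\mathbb E[\xi;E]=\mathbb E[\xi\mathbf 1_E]$.

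### 3.1 Universal quantization

Let $\mathcal H$ be the set of nondecreasing functions $h:\mathbb R\to[0,N-1]$. For $h\in\mathcal H$ and a shared variable $U$ uniform on $[0,1)$, set

$$K=\lfloor h(X)+U\rfloor,\qquad Z=K+1-U,\qquad \hat X=Q_\nu(F_Z(Z)). \tag{3}$$

We call this codec $\mathrm{UQ}(h,\nu)$. It has $N$ messages. Given $X$, the variable $Z$ is uniform on $(h(X),h(X)+1]$. Its distribution function $F_Z$ is therefore continuous and $\hat X\sim\nu$, as in Li et al. (2010). For $\mu$-almost every $x$,

$$\mathbb P(\hat X\le y\mid X=x)=B_y(x):=[z-h(x)]_0^1, \tag{4}$$

where $z\in[0,N]$ is the smallest solution of $F_Z(z)=F_\nu(y)$.

**Theorem 1.** *Let $\mu$ be any distribution on $\mathbb R$, and let $Y\sim\nu$ be the output of any codec with $N$ messages. There is an $h\in\mathcal H$ for which the output $\hat X\sim\nu$ of $\mathrm{UQ}(h,\nu)$ satisfies*

$$\mathbb P(X\le x,\hat X\le y)\ \ge\ \mathbb P(X\le x,Y\le y)\qquad\text{for all }x,y. \tag{5}$$

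*Consequently, $\mathbb E[\phi(X-\hat X)]\le\mathbb E[\phi(X-Y)]$ for every convex $\phi:\mathbb R\to[0,\infty)$ with $\phi(0)=0$.*

For all these distortions and every $\mathcal P$, nothing is lost by restricting (2) to codecs of the form (3). The idea is to pool the decision thresholds of all quantizers which the codec might use, and to let $h(x)$ be the expected number of thresholds below $x$. Rounding with a common offset then redistributes the thresholds as in systematic sampling (Madow, 1949). We compare the two codecs by a single-crossing argument of the kind used by Karlin & Novikoff (1963). Relation (5) is the classical concordance order (Tchen, 1980).

*Proof.* Let $\Omega=(W,U_2)$ be the randomness available to the decoder. Given $\Omega$, list the messages in increasing order of $g(k,\Omega)$, breaking ties in any measurable way. For $1\le j<N$, let $T_j$ be the conditional probability, given $\Omega$, that $K$ is among the first $j$ messages.

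Let $V$ be uniform on $(0,1)$ and independent of everything else, and put $S_x=F(x-)+V\mu(\{x\})$. If $\mu$ has no atoms, this is just $F(x)$. In general, $S_x$ is nondecreasing in $x$, the variable $S_X$ is uniform on $(0,1)$, and $\{X\le x\}=\{S_X\le F(x)\}$ almost surely. Define

$$h(x)=\sum_{j=1}^{N-1}\mathbb P(T_j<S_x). \tag{6}$$

Then $h\in\mathcal H$.

Fix $y$, and let $G=\mathbb P(Y\le y\mid\Omega)$ and $A(x)=\mathbb P(S_x\le G)$. Since $X$ is independent of $\Omega$,

$$\mathbb P(X\le x,Y\le y)\le\mathbb E[\min(F(x),G)]=\mathbb E[A(X);X\le x]. \tag{7}$$

Moreover, $\mathbb E[A(X)]=\mathbb E[G]=F_\nu(y)=\mathbb E[B_y(X)]$.

The rate constraint enters through the fact that $G\in\{0,T_1,\dots,T_{N-1},1\}$. Discard the $\mu$-null set of points with $F(x)=0$. For the remaining points $x<x'$ we have $0<S_x\le S_{x'}\le1$, so that

$$A(x)-A(x')=\mathbb P(S_x\le G<S_{x'})\le\sum_j\mathbb P(S_x\le T_j<S_{x'})=h(x')-h(x).$$

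That is, $A+h$ is nondecreasing.

Suppose $A(x)>B_y(x)$ at some point $x$. Then $B_y(x)<1$, and (4) gives $A(x)+h(x)>z$. The same inequality holds at every $x'>x$, and since $A\ge0$ it implies $A(x')\ge B_y(x')$. Hence, for every $x_0$, either $A\le B_y$ on $(-\infty,x_0]$ or $A\ge B_y$ on $(x_0,\infty)$. As $A$ and $B_y$ have equal means, both cases give

$$\mathbb E[A(X);X\le x_0]\le\mathbb E[B_y(X);X\le x_0]=\mathbb P(X\le x_0,\hat X\le y).$$

Together with (7), this proves (5).

Finally, $\phi$ is a nonnegative mixture of the functions $u\mapsto(\pm u-t)_+$ with $t\ge0$. We have

$$\mathbb E[(X-Y-t)_+]=\int\big(F_\nu(y)-\mathbb P(X\le y+t,Y\le y)\big)\,dy,$$

and a symmetric formula for $\mathbb E[(Y-X-t)_+]$. By (5), neither increases when $Y$ is replaced by $\hat X$. ∎

The construction also respects a budget on shared randomness.

**Theorem 2.** *Suppose in addition that $\mu$ has no atoms, that $\mu$ and $\nu$ have finite second moments, and that $W$ is uniform on $\{0,\dots,M-1\}$. Then there is an $h\in\mathcal H$ with values in $\frac1M\mathbb Z$ such that $\mathbb E[(X-\hat X)^2]\le\mathbb E[(X-Y)^2]$. For this $h$, the codec (3) can be run with $W$ as its only shared randomness.*

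The proof is in Appendix A. In other words, the staggered quantizers of Zhou & Tian (2024) become optimal for every $N$ and $M$ once they are preceded by a suitable monotone transform.

### 3.2 An exact coding theorem

Let $I_\infty(X;Y)$ be the logarithm of the smallest total mass of a measure $\rho$ with $P_{Y\mid X=x}\le\rho$ for $\mu$-almost every $x$. This is Sibson's information of order infinity, also called *maximal leakage* (Issa et al., 2020). It is a known lower bound on the fixed rate needed to simulate a channel (see Cubitt et al., 2011). For scalar compression the bound is tight.

**Theorem 3.** *Let $\mu$ be a distribution on $\mathbb R$ with finite second moment. For every $N\ge2$ and every $\mathcal P$, the value of (2) under squared error equals*

$$\inf\big\{\mathbb E[(X-Y)^2]\ :\ I_\infty(X;Y)\le\log N,\ \ P_Y\in\mathcal P\big\}, \tag{8}$$

*where the infimum is over all channels $P_{Y\mid X}$.*

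The proof is in Appendix B. With mutual information in place of $I_\infty$, (8) is the trade-off of Blau & Michaeli (2019), which is approached by coding long blocks. Theorem 3 holds for one data point and has no error term.

### 3.3 The optimal transform

We now consider squared error at perfect perceptual quality. Let $D(h)$ be the error of $\mathrm{UQ}(h,\mu)$. By Theorem 1, $D^*=\inf_{h\in\mathcal H}D(h)$.

For an interval $I$ with centroid $c_I=\mathbb E[X\mid X\in I]$ and a bounded function $\psi$, define

$$\Lambda_I(\psi)=\mathbb E[(X-c_I)\psi(X);X\in I],$$

with $\Lambda_I=0$ if $\mu(I)=0$. This is a multiple of a covariance, and it is nonnegative when $\psi$ is nondecreasing. Let $I_y=\{x:0<B_y(x)<1\}$ be the interval of inputs whose reconstruction can fall on either side of $y$. For bounded nondecreasing $\psi$, put

$$L_h(\psi)=\int\Lambda_{I_y}(\psi)\,dy\in[0,\infty],\qquad\Gamma_h(t)=L_h(\mathbf 1_{(t,\infty)}).$$

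We can think of $\Gamma_h(t)$ as the marginal benefit of a threshold at $t$.

**Theorem 4.** *Let $\mu$ have no atoms and a finite second moment.*

*(a) $D$ is convex on $\mathcal H$ and attains its minimum. All codecs attaining $D^*$, whatever their form, induce the same joint distribution of input and reconstruction.*

*(b) For every $h\in\mathcal H$, the quantity $L_h(h)=\int\Gamma_h\,dh$ is finite and*

$$D(h)-D^*\le2\Big((N-1)\sup_t\Gamma_h(t)-\int\Gamma_h\,dh\Big). \tag{9}$$

*If the support of $\mu$ is an interval, then $h$ is optimal if and only if the right-hand side vanishes.*

The proof is in Appendix C. Part (b) has the form of the equivalence theorem of Kiefer & Wolfowitz (1960). Ordinary quantizer design can have spurious local minima and several global ones. At perfect perceptual quality, every local minimum of $D$ is global.

As an example, let $X$ be uniform on $[-1,1]$ and $N=2$. Let $a\approx0.4673$ solve $a+(1+a^2)\arctan a=1$. Appendix C shows that an optimal transform is

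$$h(x)=\frac12+\frac{1+a^2}{2}\Big(\arctan x+\frac{x}{1+x^2}\Big)\quad\text{for }|x|\le a, \tag{10}$$

extended by $0$ on the left and $1$ on the right. Its distortion is

$$D^*=\frac23-\frac{(1+a)^2}{4}\approx0.1284.$$

This is 23.0% below the value $2D_0=1/6$ of the best deterministic encoder. Note that the optimal transform is nonlinear even though the source is uniform.

## 4 When stochastic encoders help

We now allow any dimension. Let $\mu$ have a finite second moment and more than $N$ points in its support. An optimal $N$-point quantizer then exists, and its cells have positive probability and distinct centroids $c_1,\dots,c_N$ (Graf & Luschgy, 2000, Theorems 4.1 and 4.12). Let $\Sigma_k$ be the support of the restriction of $\mu$ to the $k$th cell.

**Theorem 5.** *If $D^*=2D_0$, then for all $i\ne j$, $x\in\Sigma_i$ and $x'\in\Sigma_j$,*

$$\|x-x'\|^2\ge\|x-c_i\|^2+\|x'-c_j\|^2. \tag{11}$$

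*In particular, $D^*<2D_0$ whenever the support of $\mu$ has fewer than $N$ connected components.*

A deterministic encoder can thus be optimal only if the data falls into $N$ separated clusters. The next result shows that this does happen, so the number of components in Theorem 5 cannot be improved.

**Theorem 6.** *Let $\mu$ be an atomless distribution on $\mathbb R$ which puts mass $1/N$ on each of $N$ intervals of length $\ell$. Suppose that the centroid of each interval is its midpoint, and that the gaps between the intervals have length at least $\ell$. Then $D^*=2D_0$. In particular, this holds for the middle-thirds Cantor distribution with $N=2^R$ for every integer $R\ge1$.*

Both theorems are proved in Appendix D.

## 5 Discussion

Universal quantization is usually chosen because it is easy to implement and to train. We showed that for scalar sources at a fixed rate it is also optimal, under any constraint on the output distribution. The advantage over deterministic encoders which Theis & Agustsson (2021) found on the circle persists in every dimension unless the source is clustered.

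Theorem 1 does not carry over to vectors as it stands. Consider one bit for the uniform distribution on the unit sphere in $\mathbb R^3$, at perfect perceptual quality. Given $\Omega$, let $y_0,y_1$ be the two reconstructions and $v=\mathbb E[X\mathbf 1_{K=1}\mid\Omega]$. Then

$$\mathbb E[X^\top Y\mid\Omega]=v^\top(y_1-y_0)\le\tfrac14\cdot2,$$

with equality only for two hemispheres decoded to their poles. An optimal encoder therefore cuts along a uniformly random great circle. It splits four points near the vertices of a regular tetrahedron in seven different ways. An encoder of the form $\lfloor h(x)+U\rfloor\bmod2$ produces at most five patterns on four points, whatever the function $h$.

We have also only considered fixed rates. Pooling thresholds preserves the bound on the number of messages but does not control their entropy. The structure of optimal entropy-coded stochastic codecs remains open.

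## Appendix A

Here we prove Theorem 2. We first replace the decoder by the optimal transport from the conditional mean, following Freirich et al. (2021).

*Proof.* Let $m(k,w)=\mathbb E[X\mid K=k,W=w]$. Since $X$ and $Y$ are independent given $(K,W)$, we have $\mathbb E[XY]=\mathbb E[m(K,W)Y]$.

Order the pairs $(k,w)$ of positive probability by $m(k,w)$. Assign to them consecutive subintervals of $(0,1)$ of lengths $\mathbb P(K=k,W=w)$. Let the new decoder apply $Q_\nu$ to a uniform point of the subinterval assigned to $(K,W)$. Its output has distribution $\nu$ and is comonotone with $m(K,W)$. A comonotone coupling maximizes the expected product for given marginals, so the squared error has not increased.

Now apply the proof of Theorem 1 to the new codec, listing the messages in the order of their subintervals. Messages of probability zero are given the largest reconstruction and listed last. Neither this order nor the message probabilities depend on $U_2$, so each $T_j$ is a function of $W$. As $S_x=F(x)$, every term of (6) is a multiple of $1/M$.

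Finally, take $U=(W+U_2)/M$ with $U_2$ uniform on $[0,1)$. Then $\lfloor h(X)+U\rfloor=\lfloor h(X)+W/M\rfloor$, so the encoder does not need $U_2$. ∎

## Appendix B

Here we prove Theorem 3. We replace each conditional distribution by the contiguous piece of $\rho$ with the same mass and mean. In martingale transport this piece is called the shadow of an atom (Beiglböck & Juillet, 2016).

We also use the following theorem of Strassen (1965). If $Y'$ and $Y$ are integrable and $\mathbb E[\psi(Y')]\le\mathbb E[\psi(Y)]$ for all convex $\psi$, then there is a Markov kernel which turns $Y'$ into a variable $Y''\sim Y$ with $\mathbb E[Y''\mid Y']=Y'$.

*Proof.* For any codec, $P_{Y\mid X=x}$ is dominated by the sum over $k$ of the distributions of $g(k,W,U_2)$. This measure has mass $N$, so (8) is a lower bound.

Conversely, consider a channel with finite squared error and $P_{Y\mid X=x}\le\rho$ almost everywhere. By adding mass we may assume $\rho(\mathbb R)=N$. We construct a codec with the same output distribution and the same error. Let

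$$F_\rho(y)=\rho((-\infty,y]),\qquad q(v)=\inf\{y:F_\rho(y)\ge v\}\quad(0<v<N).$$

For $z\in[0,N-1]$ and $V$ uniform on $(0,1)$, the variable $q(z+V)$ has distribution function $[F_\rho-z]_0^1$ and mean $\bar m(z)=\int_z^{z+1}q(v)\,dv$. Since $N\ge2$, this mean is well defined in $[-\infty,\infty]$. It is nondecreasing and continuous in $z$.

Let $F_x$ and $m(x)$ be the distribution function and mean of $Y$ given $X=x$. For almost every $x$, the mean is finite and $F_\rho-F_x$ is nondecreasing with limits $0$ and $N-1$. Thus

$$[F_\rho-(N-1)]_0^1\le F_x\le[F_\rho]_0^1,$$

which implies $\bar m(0)\le m(x)\le\bar m(N-1)$. Let $\tilde h(x)$ be the smallest $z$ with $\bar m(z)=m(x)$. This function is measurable, though not necessarily monotone. Transmit $K=\lfloor\tilde h(X)+U\rfloor$ and compute $Y'=q(K+1-U)$. Given $X=x$, the variable $Y'$ has mean $m(x)$ and distribution function $F'_x=[F_\rho-\tilde h(x)]_0^1$.

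If $F'_x(y)>F_x(y)$, then $F_\rho(y)-F_x(y)>\tilde h(x)$. This inequality persists to the right of $y$, where consequently $F'_x\ge F_x$. Since the means agree, $\int(F'_x-F_x)=0$, and it follows that $\int_{-\infty}^t(F'_x-F_x)\le0$ for every $t$. Equivalently,

$$\mathbb E[(t-Y')_+\mid X]\le\mathbb E[(t-Y)_+\mid X].$$

Together with the equality of conditional means, this gives $\mathbb E[\psi(Y')]\le\mathbb E[\psi(Y)]$ for all convex $\psi$. In particular, $Y'$ is square integrable.

The decoder now applies Strassen's kernel to $Y'$ using private randomness. Its output satisfies $Y''\sim Y$ and

$$\mathbb E[XY'']=\mathbb E[XY']=\mathbb E[X\,m(X)]=\mathbb E[XY].$$

Hence $\mathbb E[(X-Y'')^2]=\mathbb E[(X-Y)^2]$. ∎

## Appendix C

Here we prove Theorem 4 and verify (10).

*Proof.* We have $X-\hat X=\int(\mathbf 1_{\hat X\le y}-\mathbf 1_{X\le y})\,dy$. Since $\hat X\sim X$, we also have $D(h)=2\mathbb E[X(X-\hat X)]$. By Fubini's theorem,

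$$D(h)=2\int e_y(h)\,dy,\qquad e_y(h)=\mathbb E\big[(X-c)(B_y(X)-\mathbf 1_{X\le y})\big]. \tag{12}$$

The constant $c$ is arbitrary because $\mathbb E[B_y(X)]=F(y)$. Taking $c=y$ shows that $e_y\ge0$.

**A supporting hyperplane.** Let $h'\in\mathcal H$, and let $B'_y$ be the corresponding function (4). Let $I$ be any interval with $\mu(I)>0$, and let $I^-$ be the set of points to its left. We bound $(x-c_I)B'_y(x)$ from below by $x-c_I$ on $I^-$ and by $0$ to the right of $I$. On $I$ we use that $B'_y+h'$ is nondecreasing, so that $\Lambda_I(B'_y)\ge-\Lambda_I(h')$. This gives

$$e_y(h')\ge\mathbb E[X-c_I;X\in I^-]-\mathbb E[X-c_I;X\le y]-\Lambda_I(h'). \tag{13}$$

Equality holds if, almost everywhere, $B'_y$ is $1$ to the left of $I$ and $0$ to its right, and $B'_y+h'$ is constant on $I$. This is the case for $h'=h$ and $I=I_y$. Therefore

$$e_y(h')\ge e_y(h)-\Lambda_{I_y}(h'-h)\qquad\text{for all }h,h'\in\mathcal H, \tag{14}$$

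where $I_y$ is the interval belonging to $h$. If $\mu(I_y)=0$, then $B_y(X)=\mathbf 1_{X\le y}$ almost surely, so $e_y(h)=0$ and (14) still holds.

**Convexity and the bound (9).** By (14), $e_y$ has a supporting affine function at every point. Hence $e_y$ and $D$ are convex. Integrating (14) gives

$$D(h)+2L_h(h)\le D(h')+2L_h(h').$$

The choice $h'=0$ shows that $L_h(h)$ is finite. Up to an additive constant and a $\mu$-null set, $h'=\int\mathbf 1_{(t,\infty)}\,dh'(t)$. Thus $L_h(h')=\int\Gamma_h\,dh'\le(N-1)\sup\Gamma_h$, and (9) follows.

**Existence.** By Helly's selection theorem, some minimizing sequence $h_k$ converges pointwise to an $h\in\mathcal H$. Fix $y$. Every limit point $z$ of the corresponding numbers $z_k$ in (4) solves $F_Z(z)=F(y)$ for $h$. All such solutions give the same $B_y$ almost everywhere, since the resulting functions are ordered and have equal means. Hence $e_y(h_k)\to e_y(h)$ by dominated convergence, and Fatou's lemma gives $D(h)\le D^*$.

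**Uniqueness.** Take any optimal codec and the transform provided by Theorem 1. By Hoeffding's covariance identity, the difference of their squared errors is twice the integral over $(x,y)$ of the gap in (5). The gap therefore vanishes almost everywhere, and by right-continuity everywhere. So every optimal joint distribution is that of some $\mathrm{UQ}(h,\mu)$.

For such a codec, $F(\hat X)=F_Z(Z)$, so $\hat X$ determines $Z$ almost surely. Given $Z=z$, the input is distributed as $\mu$ conditioned on the interval $I=\{z-1<h<z\}$. Hence, for $\mu$-almost every $y$, the variable $F(X)$ given $\hat X=y$ is uniform on $(r,r+\mu(I))$, where $r=\mu(h\le z-1)$. This open interval contains $F(y)$, because

$$F(y)=F_Z(z)=r+\mathbb E[z-h(X);X\in I].$$

Now take two optimal codecs and choose between them with a shared fair coin. The result is again optimal. For almost every $y$, the average of two uniform distributions on open intervals containing $F(y)$ must therefore be uniform. Its density is strictly larger on the intersection of the intervals than on their symmetric difference, so the intervals coincide. The two joint distributions are thus equal.

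**Necessity.** Suppose that the support is an interval and that $h$ is optimal. For $h'\in\mathcal H$, let $h_\varepsilon=(1-\varepsilon)h+\varepsilon h'$, with associated numbers $z_\varepsilon$ and intervals $I^\varepsilon_y$. Applying (14) at $h_\varepsilon$ gives

$$\Delta_\varepsilon(y):=\frac{e_y(h_\varepsilon)-e_y(h)}{\varepsilon}\le\Lambda_{I^\varepsilon_y}(h-h').$$

Both sides vanish if $F(y)\in\{0,1\}$. On the remaining values of $y$, the function $F$ is strictly increasing. So for all but countably many of them, the solution $z$ of $F_Z(z)=F(y)$ is unique and $\mathbb P(h(X)\in\{z-1,z\})=0$.

For such $y$, the uniform convergence $h_\varepsilon\to h$ implies $z_\varepsilon\to z$ and $\mathbf 1_{I_y^\varepsilon}\to\mathbf 1_{I_y}$ $\mu$-almost everywhere. It follows that $\Lambda_{I_y^\varepsilon}(h-h')\to\Lambda_{I_y}(h-h')$. This includes the case $\mu(I_y)=0$, because $|\Lambda_I(\psi)|\le2\|\psi\|_\infty\mathbb E[|X|;X\in I]$.

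By convexity, $\Delta_\varepsilon(y)\le e_y(h')$, which is integrable. The reverse Fatou lemma gives

$$0\le\limsup_{\varepsilon\to0}\int\Delta_\varepsilon(y)\,dy\le L_h(h)-L_h(h').$$

Taking $h'=(N-1)\mathbf 1_{(t,\infty)}$ for all $t$ shows that the right-hand side of (9) vanishes. ∎

**The uniform source.** The function (10) is the distribution function of a variable $T$ with density $(1+a^2)/(1+u^2)^2$ on $[-a,a]$. The equation defining $a$ says that this density has mass one.

For $I=(l,r)\subseteq[-1,1]$ we have $\Lambda_I(\mathbf 1_{(t,\infty)})=(t-l)_+(r-t)_+/4$. If $I_y$ meets the support in $(l,r)$, then $F_Z(z)=F(y)$ gives $dy=(r-l)\,dz$. This interval is $(-1,h^{-1}(z))$ for $0<z<1$ and $(h^{-1}(z-1),1)$ for $1<z<2$. For $|t|\le1$ we obtain

$$\begin{aligned}4\Gamma_h(t)&=\mathbb E\big[(1+t)(T-t)_+(1+T)+(1-t)(t-T)_+(1-T)\big]\\&=\mathbb E\big[|T-t|(1+tT)\big]+\mathbb E[T^2]-t^2\\&=a^2+\mathbb E[T^2]-(|t|-a)_+^2.\end{aligned}$$

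The last step uses that $(u-t)|u-t|/(2+2u^2)$ is an antiderivative of $|u-t|(1+tu)/(1+u^2)^2$. Outside $[-1,1]$, $\Gamma_h$ is zero. So $\Gamma_h$ is maximal on the support of $dh$, and $h$ is optimal by (9).

The cell $(T,1)$ is decoded to $s(T)=\int_{-a}^T(1-u)\,dh(u)$. The even part of $s$ is $(1+a^2)/(2+2T^2)$. By symmetry,

$$\mathbb E[X\hat X]=\frac12\mathbb E[(1-T^2)s(T)]=\frac{(1+a^2)^2}{4}\int_{-a}^a\frac{1-u^2}{(1+u^2)^3}\,du=\frac{(1+a)^2}{8}.$$

Here we used that the integrand is the average of $(1+u^2)^{-2}$ and the derivative of $u(1+u^2)^{-2}$. Since $\mathbb E[X^2]=1/3$, the stated value of $D^*$ follows.

## Appendix D

Here we prove the two results of Section 4.

*Proof of Theorem 5.* Suppose that (11) fails for some $x\in\Sigma_i$ and $x'\in\Sigma_j$. Let $\mu_k$ be the restriction of $\mu$ to the $k$th cell, and let $p_k$ be its mass. Let $\alpha$ and $\beta$ be the probability measures obtained by conditioning $\mu_i$ and $\mu_j$ on balls around $x$ and $x'$. If the balls are small enough, the means $a$ and $b$ of $\alpha$ and $\beta$ satisfy

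$$\Delta:=\|a-c_i\|^2+\|b-c_j\|^2-\|a-b\|^2>0.$$

Choose $\varepsilon>0$ with $\varepsilon\alpha\le\mu_i$ and $\varepsilon\beta\le\mu_j$, and put $\delta=\varepsilon/2$. Then $\varepsilon\le\min(p_i,p_j)$ and $\delta\le1/4$.

Start from the codec which sends the cell index $k$ and samples from $\mu_k/p_k$. Its error is $2D_0$. We use the shared seed to select one of three modifications.

1. With probability $\delta$, the encoder sends $j$ instead of $i$ for the portion $\varepsilon\alpha$ of $\mu_i$. On message $j$, the decoder samples from $\beta$.
2. With probability $\delta$, the encoder sends $i$ instead of $j$ for the portion $\varepsilon\beta$ of $\mu_j$. On message $i$, the decoder samples from $\alpha$.
3. Otherwise the encoder is unchanged. On message $i$, the decoder samples from the normalization of
$$\mu_i-\delta(p_i-\varepsilon)\mu_i/p_i-\delta(p_i+\varepsilon)\alpha.$$
Message $j$ is treated in the same way, with $\mu_j,p_j,\beta$.

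The two subtracted measures are at most $\mu_i/4$ and $\mu_i/2$, so the remainder is nonnegative. Its mass is $(1-2\delta)p_i$, which is the probability with which it is used. In total, each message $k$ contributes exactly $\mu_k$ to the output distribution. Hence $Y\sim\mu$ and $\mathbb E[c_K^\top Y]=\sum_kp_k\|c_k\|^2$, which is the value of $\mathbb E[X^\top Y]$ for the original codec.

The gain in $\mathbb E[X^\top Y]$ is therefore $\mathbb E[(X-c_K)^\top Y]$. Given the message and the modification, $X$ and $Y$ are independent, so only the four altered cells contribute:

$$\mathbb E[(X-c_K)^\top Y]=\delta\varepsilon\big[(c_i-a)^\top c_i+(a-c_j)^\top b+(c_j-b)^\top c_j+(b-c_i)^\top a\big]=\delta\varepsilon\Delta.$$

Thus $D^*\le2D_0-\varepsilon^2\Delta<2D_0$, which proves the first claim.

Since the centroids are distinct, (11) implies that the sets $\Sigma_k$ are pairwise disjoint. They are closed and nonempty, and their union is the support of $\mu$. The support then has at least $N$ connected components. ∎

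*Proof of Theorem 6.* Let $J_1,\dots,J_N$ be the intervals in increasing order, and let $h\in\mathcal H$ equal $k-1$ on $J_k$. The encoder of $\mathrm{UQ}(h,\mu)$ is deterministic. By Theorem 1, it suffices to show that $D(h')\ge D(h)$ for every $h'\in\mathcal H$.

Split $J_k$ at a median $m_k$ into a lower part $J_k^-$ and an upper part $J_k^+$, each of mass $1/(2N)$. Let $\eta_k^\pm$ be the conditional mean of $h'(X)$ on $J_k^\pm$.

For $y\in J_k$, the transform $h$ attains equality in (13) with $I=J_k$, and $\Lambda_{J_k}(h)=0$. Since $|x-c_{J_k}|\le\ell/2$ on $J_k$,

$$e_y(h')-e_y(h)\ge-\Lambda_{J_k}(h')\ge-\frac\ell2\,\mathbb E\big[|h'(X)-h'(m_k)|;X\in J_k\big]=-\frac{\ell}{4N}(\eta_k^+-\eta_k^-).$$

For $y$ outside the intervals, $e_y(h)=0\le e_y(h')$. If $y$ lies between $J_k$ and $J_{k+1}$, take $c$ in (12) to be the midpoint of the gap. Using again that $B'_y+h'$ is nondecreasing,

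$$e_y(h')\ge\frac\ell2\Big(\mathbb E[1-B'_y(X);X\in J_k^+]+\mathbb E[B'_y(X);X\in J_{k+1}^-]\Big)\ge\frac{\ell}{4N}\big(1-(\eta_{k+1}^--\eta_k^+)\big).$$

Integrate these bounds over each interval and over a portion of length $\ell$ of each gap. The sum telescopes, and

$$\frac{D(h')-D(h)}{2}\ge\frac{\ell^2}{4N}\big(N-1-(\eta_N^+-\eta_1^-)\big)\ge0.$$

The Cantor distribution satisfies the assumptions with $N=2^R$ and $\ell=3^{-R}$. ∎
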